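# Tempo-averaged gain bounds for a bilinear controlled wave equation on an infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far a stiffness control of given $L^2$ cost can change the decay of a damped wave equation when it is replayed at a different tempo. The domain is bounded in $\mathbb R^n$, and all free modes are assumed to be underdamped. The effect of a control is measured by a total gain, a logarithmic sum over the singular values of the propagator in the action norm, relative to the free decay. We prove that the mean of this gain over tempos is bounded by a multiple of $\iint|u|^p$, uniformly in the horizon, if and only if $1<p\le2$ and $p\ge(n+1)/2$. Thus the quadratic cost limits the mean gain exactly when $n\le3$, and for $n=3$ no other power does. For $n\le3$, it follows that at almost every tempo a bounded control of finite cost makes no nonzero unforced solution decay faster than the free ones. For $n=3$, the largest tempo-averaged number of nondecaying Floquet modes produced by a periodic control of large amplitude $M$ is of exact order $M^2$.

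**Keywords:** Bilinear control, wave equation, parametric resonance, trace formula, Lieb–Thirring inequality.

**2020 Mathematics Subject Classification:** 35L05, 35Q93, 35P15, 47B10.

## 1. Introduction

Modulating the stiffness of a structure can feed or drain its vibrations by parametric resonance. Over an infinite horizon, a cheap modulation can have an unbounded effect. Consider the single oscillator
$$\ddot y+\dot y+\big(\omega^2+\tfrac14\big)y=u(t)\,y ,$$
whose free motions decay like $e^{-t/2}$. The construction of von Neumann and Wigner [17] gives the solution
$$g(t)=1+\int_0^t\sin^2(\omega t')\,dt',\qquad u=-2(\log g)'',\qquad y=e^{-t/2}\,\frac{\sin\omega t}{g(t)}. \tag{1.1}$$
Here $u=O(1/t)$ is square integrable, and it improves the decay by a factor of order $t$. The improvement relies on exact tuning to $\omega$. A distributed structure has infinitely many frequencies, and a distributed control couples all of them. It is therefore not clear that tuning still matters.

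We study this for the system of El Mezegueldy and Dardour [7],
$$\begin{cases}\ddot y+\dot y=\Delta y+u\,y+f,&\text{in }Q:=(0,\infty)\times\Omega,\\ y=0,&\text{on }(0,\infty)\times\partial\Omega,\\ y(0)=y_0,\quad\dot y(0)=y_1,&\text{in }\Omega,\end{cases}\tag{1.2}$$
with the cost functional
$$J(u)=\tfrac12\|y_u-y_d\|_{L^2(Q)}^2+\tfrac\gamma2\|u\|_{L^2(Q)}^2 .$$
The theory in [7] rests on an energy estimate with the horizon-independent constant $\exp\big(c_\Omega\|u\|^2_{L^2(0,\infty;L^\infty(\Omega))}\big)$. The functional, however, charges only for the weaker norm $\|u\|_{L^2(Q)}$. To describe a control played with a wrong clock, we define its version at *tempo* $s>0$ by
$$u_s(t,x):=s^2u(st,x).$$
The factor $s^2$ reflects that a stiffness is a squared frequency. Our question is the following: *does the price $\|u\|^2_{L^2(Q)}$ limit what one control can do, over all initial data and a whole range of tempos, however long it acts?*

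Our standing assumptions are:

- $\Omega\subset\mathbb R^n$ is a bounded domain, with Dirichlet eigenvalues $\lambda_1\le\lambda_2\le\cdots$ and real orthonormal eigenfunctions $e_j$. No boundary regularity is needed.
- Every free mode is underdamped, that is, $\lambda_1>1/4$.
- Controls are real, measurable and bounded.
- $f=0$, since we study the propagator.

Set $\Lambda:=(-\Delta-\frac14)^{1/2}$ and $\omega_j:=(\lambda_j-\frac14)^{1/2}$. With $\|\cdot\|$ the norm of $L^2(\Omega)$, we measure states in the *action norm*
$$\|y(t)\|_*^2:=\|\Lambda^{1/2}y(t)\|^2+\big\|\Lambda^{-1/2}\big(\dot y(t)+\tfrac12y(t)\big)\big\|^2 .$$
Up to constants, this quantity lies between $\|y\|^2$ and the energy $\|\nabla y\|^2+\|\dot y\|^2$. For $u=0$ we have $\|y(t)\|_*=e^{-t/2}\|y(0)\|_*$.

Let $U_u(T)$ be $e^{T/2}$ times the propagator of (1.2) over $[0,T]$. Its singular values in this norm come in pairs $\sigma_j,\sigma_j^{-1}$ with $\sigma_1\ge\sigma_2\ge\dots\ge1$. We define the *total gain*
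$$\mathcal G(u,T):=\sum_{j\ge1}\log\frac{\sigma_j+\sigma_j^{-1}}2 .$$
It records every direction in which the control amplifies or attenuates the free motion.

Write $Q_T:=(0,T)\times\Omega$ and let $1\le p<\infty$. Theorems 4.1 and 4.5 show that the estimate
$$\int_1^2\mathcal G(u_s,T/s)\,ds\le C\,\|u\|^p_{L^p(Q_T)}\tag{1.3}$$
holds with $C$ independent of $u$ and $T$ if and only if
$$1<p\le2\qquad\text{and}\qquad p\ge\frac{n+1}2.\tag{1.4}$$
No smallness of $u$ is required. For $n=3$, the exponent $p=2$ of the cost functional is the only possible one, and $C$ can be taken to be an absolute multiple of $(1-\frac1{4\lambda_1})^{-3/2}$. Example (1.1) with $\omega=\omega_1$ shows that the average over $s$ cannot be omitted.

The main difficulty is the case $n=3$. For a smooth, compactly supported control $u=u(t)\ge0$ the modes decouple, and the Zakharov–Faddeev trace formula [18] gives
$$\int_0^\infty\mathcal G(u_s,T/s)\,\frac{ds}{s^4}=\frac\pi{16}\,\|u\|^2_{L^2(0,T)}\sum_j\omega_j^{-3}.$$
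In three dimensions the series diverges, so this formula gives no bound even in the simplest case.

Our proof writes the total gain as the boundary value of the logarithm of a Fredholm determinant, analytic in $k=1/s$. For imaginary $k$ the wave operator becomes elliptic in space-time. There we test the logarithm of the determinant against a weight that cancels its two divergent terms. To keep the remaining terms linear in $\|u\|^2_{L^2}$, we split $u$ according to its size relative to the spatial frequency and use a Littlewood–Paley estimate in time.

The closest earlier results come from spectral theory. For one oscillator and $p=2$, (1.3) follows from the trace formula, in the way Deift and Killip [4] used it. Laptev and Weidl [14] proved the formula for matrix potentials, with the same frequency in every channel. Denisov obtained results for almost every value of a parameter, both for Schrödinger operators with operator-valued potentials [5] and for unitary evolutions $X_t=i(k\Lambda+V(t))X$ [6]. We borrow the use of determinants to localize trace formulas from Killip [12], and their evaluation at finite imaginary points from Killip, Vişan and Zhang [13]. The splitting by size and frequency is due to Cwikel [2]. At second order in $u$, the total gain is proportional to the number of particles created from the vacuum. In three dimensions, Zel'dovich and Starobinsky [19] related this number perturbatively to the integral of the squared field.

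For wave equations, periodic potentials are known to produce exponential growth [1]. For damped waves, the number of unstable directions is usually bounded by volume contraction and the Cwikel–Lieb–Rozenblum inequality at each fixed time; see Prizzi [15] and Ilyin, Kostianko and Zelik [9]. For a potential bounded by $M$ in three dimensions, that method gives the order $M^3$, with no averaging. Theorem 5.2 shows that the exact order after averaging over tempos is $M^2$. We are not aware of an earlier nonperturbative estimate of the form (1.3) for potentials depending on both space and time.

Section 2 constructs the propagator and the determinant, and Section 3 estimates the determinant on the imaginary axis. Section 4 proves that (1.4) is sufficient and necessary. Section 5 derives the long-time consequences, and Section 6 lists what remains open.

## 2. The propagator and its determinant

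Here we reduce the problem to finitely many modes and express the total gain through an analytic function.

For a bounded operator $X$ between Hilbert spaces, we set
$$\sigma_j(X):=\sup_{\dim F=j}\ \min_{\xi\in F,\ \|\xi\|=1}\|X\xi\|,\qquad \#(\delta;X):=\#\{j:\sigma_j(X)>\delta\}.$$
Then $|\sigma_j(X)-\sigma_j(Y)|\le\|X-Y\|$. The trace and Hilbert–Schmidt norms are $\|\cdot\|_{\mathfrak S_1}$ and $\|\cdot\|_{\mathfrak S_2}$. For compact operators we use the standard inequalities [16]
$$\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y),\qquad\sigma_{i+j-1}(XY)\le\sigma_i(X)\sigma_j(Y),$$
$$\sum_j|\sigma_j(X)-\sigma_j(Y)|\le\|X-Y\|_{\mathfrak S_1},\qquad\sum_{j\le m}\|X\psi_j\|^2\le\sum_{j\le m}\sigma_j(X)^2,\tag{2.1}$$
where $(\psi_j)$ is any orthonormal family.

### 2.1 Galerkin approximation

The function $w=e^{t/2}y$ solves $\ddot w+\Lambda^2w=uw$. Hence $\xi=(\Lambda^{1/2}w,\Lambda^{-1/2}\dot w)\in L^2(\Omega)^2$ has norm $e^{t/2}\|y(t)\|_*$ and satisfies
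$$\dot\xi=\begin{pmatrix}0&\Lambda\\-\Lambda&0\end{pmatrix}\xi+\begin{pmatrix}0&0\\\Lambda^{-1/2}u(t)\Lambda^{-1/2}&0\end{pmatrix}\xi.\tag{2.2}$$
The first matrix generates an orthogonal group, and the second has norm at most $\|u\|_\infty/\omega_1$. We identify $U_u(T)$ with the propagator of (2.2), which is given by the Dyson series.

Let $\Pi$ be the projection onto $\operatorname{span}(e_1,\dots,e_N)$. Define $U^N_u(T)$ and $\mathcal G^N(u,T)$ by replacing $u(t)$ with $\Pi u(t)\Pi$ in (2.2).

**Lemma 2.1.** *The operator $U=U_u(T)$ is a compact perturbation of an orthogonal operator, and $\sigma_j(U)=\sigma_j(U^{-1})\ge1$. Moreover $U^N_u(T)\to U$ in norm, and $\mathcal G(u,T)\le\liminf_N\mathcal G^N(u,T)$.*

**Proof.** We have
$$\|\Lambda^{-1/2}(u-\Pi u\Pi)\Lambda^{-1/2}\|\le2\|u\|_\infty(\omega_1\omega_{N+1})^{-1/2},$$
so Duhamel's formula gives norm convergence of the propagators and of their inverses. The operator $U^N_u(T)$ is the direct sum of the free evolution of the high modes and a symplectic $2N\times2N$ matrix. Such a matrix has an Euler decomposition
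$$O_1\operatorname{diag}(e^{r},e^{-r})\,O_2,\qquad r=\operatorname{diag}(r_1,\dots,r_N),\quad r_1\ge\dots\ge r_N\ge0,\tag{2.3}$$
where $O_1,O_2$ are unitary maps of $\mathbb C^N\simeq\mathbb R^{2N}$. Thus $U_u^N(T)$ and its inverse both have $\sigma_j=e^{r_j}$ for $j\le N$, and $\sigma_j=1$ for $j>N$. Let $N\to\infty$ and use Fatou's lemma for the series. ∎

The numbers $\sigma_j(U_{u_s}(T/s))$ are pointwise limits of continuous functions of $s$, so they are measurable. The same argument applies to the moduli of the eigenvalues outside the unit disc.

The domain enters the upper bounds only through the following estimate.

**Lemma 2.2.** *Assume (1.4). Set $d:=2p-1\in(1,3]$ and $C_0:=\lambda_1^{n/2}\omega_1^{-d}$. Then*
$$\sum_{\omega_j\le b}\frac{e_j(x)^2}{\omega_j}\le\frac d{d-1}\,C_0\,b^{d-1}\qquad\text{for all }b>0,\ x\in\Omega.\tag{2.4}$$

**Proof.** The Dirichlet heat kernel is dominated by the free one [3], so $\sum_je^{-\theta\lambda_j}e_j(x)^2\le(4\pi\theta)^{-n/2}$. Let $b\ge\omega_1$ and $\theta=\omega_1^2/(\lambda_1b^2)$. Then $\omega_j\le b$ implies $\theta\lambda_j\le1$. Since $d\ge n$,
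$$\sum_{\omega_j\le b}e_j(x)^2\le e\,(4\pi\theta)^{-n/2}\le\lambda_1^{n/2}(b/\omega_1)^n\le C_0b^d .$$
For $b<\omega_1$ the sum is empty. Summation by parts gives (2.4). ∎

### 2.2 The determinant

Fix $N$, $T$ and $u\in L^\infty(Q_T)$, extended by zero to $\mathbb R\times\Omega$. Until the end of Section 3, $\Lambda=\operatorname{diag}(\omega_1,\dots,\omega_N)$, and $V(t):=\Pi u(t)\Pi$ is a real symmetric matrix.

For $k\in\mathbb C\setminus\{0\}$, let $G(k)$ be the operator on $L^2(0,T;\mathbb C^N)$ with kernel $\frac i{2k}\Lambda^{-1}e^{ik\Lambda|t-t'|}$. This is a Green function of $-\partial_t^2-k^2\Lambda^2$. It maps $L^2$ boundedly into $H^2$, so it is of trace class, and we define
$$a(k):=\det\big(I+G(k)V\big).$$
The next lemma is a version of the Jost–Pais formula [10, 8] for channels with different frequencies.

**Lemma 2.3.** *For $s>0$ we have $\log|a(\pm1/s)|=\mathcal G^N(u_s,T/s)\ge0$. In the open upper half-plane, $a$ has finitely many zeros $i\kappa_l$, and they are purely imaginary. Counting multiplicities, for every $E>0$ with $a(i\sqrt E)\neq0$,*
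$$\log|a(i\sqrt E)|=\frac1\pi\int_{\mathbb R}\frac{\sqrt E}{k^2+E}\log|a(k)|\,dk+\sum_l\log\left|\frac{\sqrt E-\kappa_l}{\sqrt E+\kappa_l}\right|.\tag{2.5}$$

**Proof.** **Step 1: Reduction to a matrix.** Write $G=G_0+G_1$, with kernels
$$-(k\Lambda)^{-1}\sin\big(k\Lambda(t-t')\big)\mathbf 1_{t>t'}\qquad\text{and}\qquad\tfrac i{2k}\Lambda^{-1}e^{-ik\Lambda(t-t')}.$$
The trace-class Volterra operator $G_0V$ has trace zero and satisfies $\det(I+G_0V)=1$.

Let $F$ be the matrix solution of $F''+k^2\Lambda^2F=VF$ that equals $e^{-ik\Lambda t}$ for $t\le0$. On $(0,T)$ we have $F=(I+G_0V)^{-1}e^{-ik\Lambda t}$. Since $G_1$ factors through $\mathbb C^N$,
$$a(k)=\det\mathsf A,\qquad\mathsf A:=I+\frac i{2k}\Lambda^{-1}\int_0^Te^{ik\Lambda t}V(t)F(t)\,dt .$$
In particular, $k^Na(k)$ is entire. By Duhamel's formula, $F=e^{-ik\Lambda t}\mathsf A+e^{ik\Lambda t}\mathsf B$ for $t\ge T$, with some matrix $\mathsf B$.

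**Step 2: Real $k$.** Let $k=1/s$. If $w$ solves the Galerkin system with control $u_s$, then $v(t)=w(t/s)$ solves $v''+k^2\Lambda^2v=Vv$. In complex notation, the vector $\xi$ is $\Lambda^{1/2}v+ik^{-1}\Lambda^{-1/2}v'$. For $v=\operatorname{Re}(Fc)$ with $c\in\mathbb C^N$, it goes from $\Lambda^{1/2}c$ at time $0$ to
$$\Lambda^{1/2}e^{-ik\Lambda T}\big(\mathsf Ac+\overline{\mathsf Bc}\big)$$
at time $T$. So the determinant of the complex-linear part of the propagator has modulus $|a(k)|$. By (2.3), this part equals $O_1\cosh(r)\,O_2$. Hence $|a(k)|=\prod_j\cosh r_j$, as claimed. Also $a(-k)=\overline{a(k)}$.

**Step 3: The upper half-plane.** A zero of $a$ with $\operatorname{Im}k>0$ gives a nonzero solution $v\in H^2(\mathbb R;\mathbb C^N)$ of $-v''+Vv=k^2\Lambda^2v$. Testing with $v$ shows that $k^2$ is real, so $k$ is imaginary.

Next, $\operatorname{tr}(GV)=\frac i{2k}\int\operatorname{tr}(\Lambda^{-1}V)\,dt$ and $\|GV\|_{\mathfrak S_2}=O(1/|k|)$ for $\operatorname{Im}k\ge0$. Therefore $a=e^{\operatorname{tr}(GV)}\det_2(I+GV)\to1$ at infinity in the closed half-plane. The function $(k/(k+i))^Na(k)$ is thus analytic near the closed half-plane, tends to $1$ at infinity there, and has finitely many zeros there. Apply the Poisson–Jensen formula to it. Since $\log|k/(k+i)|$ is the Poisson integral of its boundary values, (2.5) follows. ∎

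## 3. Analysis on the imaginary axis

We now estimate the left-hand side and the sum in (2.5), uniformly in $N$ and $T$. We assume (1.4) and set
$$\mathcal M:=C_0\|u\|^p_{L^p(Q_T)}.$$
In this section, $C$ denotes constants that depend only on $p$.

Regard $L^2(\mathbb R;\mathbb C^N)$ as the subspace of functions $\psi=\sum_{j\le N}\psi^j(t)e_j(x)$ in $L^2(\mathbb R\times\Omega)$. On this subspace define, for $E>0$,
$$H_E:=-\partial_t^2+E\Lambda^2,\qquad R_E:=|u|^{1/2}H_E^{-1/2},\qquad K_E:=H_E^{-1/2}VH_E^{-1/2}=R_E^*\operatorname{sgn}(u)R_E .$$
Here $R_E$ takes values in $L^2(\mathbb R\times\Omega)$. The operator $K_E$ is self-adjoint and of trace class. By cyclicity,
$$a(i\sqrt E)=\det(I+K_E),\qquad\operatorname{tr}K_E=\frac1{2\sqrt E}\int_0^T\operatorname{tr}(\Lambda^{-1}V)\,dt.\tag{3.1}$$

### 3.1 Singular value estimates

Where $u\ne0$, let $\rho(t,x)$ be the smallest number $2^l$, $l\in\mathbb Z$, with $\rho^2\ge|u|$. Set $\rho=0$ elsewhere. We need Cwikel's argument [2] in the following explicit form.

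**Lemma 3.1.** *Let $g_j$ be Fourier multipliers in $t$ with symbols satisfying*
$$|g_j(\tau)|^2\le\omega_j^{-1/2}(\tau^2+\omega_j^2)^{-3/4},$$
*and let $R\psi:=|u|^{1/2}\sum_j(g_j\psi^j)\,e_j$. For $\delta>0$ write $R=R^{\rm lo}+R^{\rm hi}$, where $R^{\rm lo}$ keeps at each point $(t,x)$ the terms with $\delta\omega_j\le\rho(t,x)$. Then*
$$\|R^{\rm lo}\|^2_{\mathfrak S_2}\le C\mathcal M\delta^{1-d},\qquad\|R^{\rm hi}\|\le2\delta,\qquad\#(\delta;R)\le C\mathcal M\delta^{-2p}.$$

**Proof.** We have $\int|g_j|^2d\tau\le C/\omega_j$ and $\rho^2\le4|u|$. By (2.4),
$$\|R^{\rm lo}\|_{\mathfrak S_2}^2\le C\iint|u|\sum_{\omega_j\le\rho/\delta}\frac{e_j^2}{\omega_j}\le CC_0\,\delta^{1-d}\iint|u|\rho^{d-1}\le C\mathcal M\delta^{1-d}.$$
On the set $\{\rho=2^l\}$ we bound $|u|$ by $4^l$ and then integrate over all of $\mathbb R\times\Omega$. Since $|g_j|\le1/\omega_j$,
$$\|R^{\rm hi}\psi\|^2\le\sum_l4^l\sum_{\delta\omega_j>2^l}\omega_j^{-2}\|\psi^j\|_{L^2(\mathbb R)}^2\le\tfrac43\delta^2\|\psi\|^2 .$$
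Finally, $\#(3\delta;R)\le\#(\delta;R^{\rm lo})\le C\mathcal M\delta^{-1-d}$, and $1+d=2p$. ∎

The lemma applies to $R_E$ when $E\ge1$. It also applies for any $E>0$ once $\omega_j$ is replaced with $\sqrt E\,\omega_j$, which changes $C_0$ in (2.4) to $C_0E^{-d/2}$. Since $\sigma_{2j-1}(K_E)\le\sigma_j(R_E)^2$, we obtain
$$\#(\delta;K_E)\le C\mathcal M\,E^{-d/2}\delta^{-p}\qquad\text{for all }E,\delta>0.\tag{3.2}$$

### 3.2 Eigenvalues near $-1$

Let $\mu_1(E)\le\mu_2(E)\le\dots\le0$ be the negative eigenvalues of $K_E$, completed by zeros. The next result controls the zeros of $a$ and the logarithmic singularities that they create.

**Lemma 3.2.** *For every $\kappa>0$ we have $\#\{l:\kappa_l>\kappa\}\le C\mathcal M\kappa^{-d}$. Moreover,*
$$\int_1^2\sum_{j:\,|1+\mu_j(E)|\le1/2}\log\frac1{|1+\mu_j(E)|}\,dE\le C\mathcal M.\tag{3.3}$$

**Proof.** **Step 1: Monotonicity.** The operator $B:=E\Lambda^2H_E^{-1}$ is positive and injective, and $E\,\partial_EK_E=-\frac12(BK_E+K_EB)$. By analytic perturbation theory [11, Chapter VII], the nonzero eigenvalues of $K_E$ locally form analytic branches with orthonormal analytic eigenvectors. A branch $\mu$ with eigenvector $\psi$ satisfies $E\mu'=-\mu\langle B\psi,\psi\rangle$, so negative branches have positive derivative.

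Hence each $\mu_j$ is continuous and nondecreasing. Where it is negative, it is piecewise analytic and strictly increasing. For almost every $E$, the negative eigenvalues satisfy
$$E\mu_j'=|\mu_j|\,b_j,\qquad b_j:=\langle B\psi_j,\psi_j\rangle>0,\tag{3.4}$$
with orthonormal eigenvectors $\psi_j$.

Branches cross $-1$ with nonzero speed. So the order of a zero $i\kappa_l$ equals the multiplicity of $-1$ as an eigenvalue of $K_{\kappa_l^2}$. By monotonicity, $\#\{l:\kappa_l>\kappa\}\le\#(1;K_{\kappa^2})$, and (3.2) gives the first claim.

**Step 2: Few eigenvalues move slowly.** Let $E\in[1,2]$, and let $S(E)$ be the set of indices in (3.3). By monotonicity and (3.2), $S(E)\subset\{1,\dots,m\}$ for some $m\le C\mathcal M$ independent of $E$.

Lemma 3.1 also applies to $\widetilde R:=|u|^{1/2}H_E^{-1/2}B^{-1/8}$, and $B^{-1/8}K_E=\widetilde R^*\operatorname{sgn}(u)R_E$. For $j\in S(E)$ we have $\psi_j=K_E\psi_j/\mu_j$ with $|\mu_j|\ge\frac12$. Jensen's inequality gives
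$$b_j^{-1/8}\le\langle B^{-1/8}\psi_j,\psi_j\rangle\le2\|R_E\psi_j\|\,\|\widetilde R\psi_j\|\le\|R_E\psi_j\|^2+\|\widetilde R\psi_j\|^2 .$$
By (2.1), Lemma 3.1 and $p>1$,
$$\sum_{j\in S(E)}b_j^{-1/8}\le C\sum_{j\le m}(\mathcal M/j)^{1/p}\le C\mathcal M^{1/p}m^{1-1/p}\le C\mathcal M.\tag{3.5}$$

**Step 3: Integration.** For $0<z<1$ and $b>0$,
$$\log(1/z)\le C\big(z^{-1/2}b+b^{-1/8}\big).$$
Indeed, the first term in the bracket is at least $z^{-1/4}$ if $b\ge z^{1/4}$, and the second is at least $z^{-1/32}$ otherwise.

Take $z=|1+\mu_j|$ and $b=b_j$. For $j\in S(E)$, (3.4) gives $b_j\le4\mu_j'$. After the change of variable $E\mapsto\mu_j(E)$, the first terms contribute at most $Cm\int_{-3/2}^{-1/2}|1+\mu|^{-1/2}d\mu\le C\mathcal M$. The second terms are bounded by (3.5). ∎

### 3.3 Reduction to a quadratic expression

For $E\in[1,2]$, split $R_E$ as in Lemma 3.1 with $\delta=1$, and set
$$Y_E:=(R_E^{\rm lo})^*\operatorname{sgn}(u)R_E^{\rm lo},\qquad X_E:=K_E-Y_E .$$
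Then $X_E=H_E^{-1/2}WH_E^{-1/2}$, where
$$W_{ij}(t)=\int_\Omega u\,\mathbf 1_{\{\rho<\max(\omega_i,\omega_j)\}}\,e_ie_j\,dx.\tag{3.6}$$
It will be essential that $W$ is local in time and independent of $E$.

**Lemma 3.3.** *We have*
$$\int_1^2\Big|\log|a(i\sqrt E)|-\operatorname{tr}K_E+\tfrac12\|X_E\|^2_{\mathfrak S_2}\Big|\,dE\le C\mathcal M .$$
*If $p<2$, then also $\|X_E\|_{\mathfrak S_2}^2\le C\mathcal M$ for $E\in[1,2]$.*

**Proof.** Let $\varphi(z)=\frac12\min(z^2,1)$, which is $1$-Lipschitz. For real $\mu\ne-1$,
$$\big|\log|1+\mu|-\mu+\varphi(\mu)\big|\le C\min(|\mu|^3,|\mu|)+\mathbf 1_{\{|1+\mu|\le1/2\}}\log\frac1{|1+\mu|}.$$
Sum this over the eigenvalues of $K_E$. By (3.2) and $1<p<3$, the first terms add up to at most
$$C\int_0^\infty\min(\delta^2,1)\,\#(\delta;K_E)\,d\delta\le C\mathcal M .$$
The second terms are handled by (3.3). In view of (3.1), the first claim reduces to
$$\Big|\sum_j\varphi(\sigma_j(K_E))-\tfrac12\|X_E\|^2_{\mathfrak S_2}\Big|\le C\mathcal M.\tag{3.7}$$

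We have $\|Y_E\|_{\mathfrak S_1}\le\|R_E^{\rm lo}\|_{\mathfrak S_2}^2\le C\mathcal M$. By (2.1), replacing $K_E$ with $X_E$ in the sum changes it by at most $C\mathcal M$. It remains to bound the sum of $\sigma_j(X_E)^2$ over the indices with $\sigma_j(X_E)>1$. The number of these indices is at most
$$\#(\tfrac12;K_E)+\#(\tfrac12;Y_E)\le C\mathcal M .$$
Furthermore, $X_E=(R_E^{\rm hi})^*\operatorname{sgn}(u)R_E^{\rm hi}+Z$, where $Z$ is the sum of the two mixed terms. Lemma 3.1 gives $\sigma_j(X_E)\le4+\sigma_j(Z)$ and $\|Z\|_{\mathfrak S_2}^2\le C\mathcal M$. This proves (3.7).

If $p<2$, then $\sum_j\varphi(\sigma_j(K_E))=\int_0^1\delta\,\#(\delta;K_E)\,d\delta\le C\mathcal M$, and (3.7) gives the second claim. ∎

### 3.4 Cancellation at the critical exponent

Fix $\chi\in C_c^\infty(1,2)$ with $\chi\ge0$ and $\int\chi=1$. For $\Phi\in L^1(1,2)$ define
$$\mathcal L[\Phi]:=\int_1^2\chi''(E)\,E^{3/2}\,\Phi(E)\,dE .$$
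This functional annihilates $E^{-1/2}$ and $E^{-3/2}$. For $n=3$ the norm $\|X_E\|_{\mathfrak S_2}$ need not stay bounded as $N\to\infty$, but $\mathcal L$ removes the divergence.

**Lemma 3.4.** *We have $\big|\mathcal L\big[\|X_E\|^2_{\mathfrak S_2}\big]\big|\le C\mathcal M$.*

**Proof.** By Lemma 3.3 we may assume $p=2$, so that $d=3$. Lebesgue norms in this proof are taken over $\mathbb R\times\Omega$.

**Step 1: Localization in time frequency.** Put $\omega_{ij}:=\omega_i+\omega_j$, and let $\widehat W_{ij}$ be the unitary Fourier transform of $W_{ij}$. The kernel of $H_E^{-1}$ is $(2\sqrt E\Lambda)^{-1}e^{-\sqrt E\Lambda|t-t'|}$. Hence
$$\begin{aligned}E^{3/2}\|X_E\|^2_{\mathfrak S_2}&=\sum_{i,j}\frac{\sqrt E}{4\omega_i\omega_j}\iint e^{-\sqrt E\,\omega_{ij}|t-t'|}\,W_{ij}(t)W_{ij}(t')\,dt\,dt'\\&=\sum_{i,j}\frac{\omega_{ij}}{2\omega_i\omega_j}\int\frac{E}{\tau^2+E\omega_{ij}^2}\,|\widehat W_{ij}(\tau)|^2\,d\tau .\end{aligned}$$
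The second $E$-derivative of the last fraction is $-2\tau^2\omega_{ij}^2(\tau^2+E\omega_{ij}^2)^{-3}$. Two integrations by parts in $E$ therefore give
$$\big|\mathcal L\big[\|X_E\|^2_{\mathfrak S_2}\big]\big|\le\sum_{i,j}\frac1{\omega_i\omega_j\omega_{ij}}\int\Big(\frac{\omega_{ij}\tau}{\tau^2+\omega_{ij}^2}\Big)^2|\widehat W_{ij}(\tau)|^2d\tau.\tag{3.8}$$

**Step 2: Summation over the modes.** For $l\in\mathbb Z$ let $u^{(l)}:=u\,\mathbf 1_{\{|u|\le4^l\}}$. Let $D_l$ be convolution in time with the derivative of $\frac12e^{-2^l|t|}$. This kernel has $L^1$ norm $1$, and the symbol of $D_l$ has modulus $2^l|\tau|/(\tau^2+4^l)$.

By symmetry it suffices to sum over $\omega_i\le\omega_j$ in (3.8). If $2^l<\omega_j\le2^{l+1}$, then $2^l<\omega_{ij}\le2^{l+2}$, and (3.6) reads $W_{ij}=\int_\Omega u^{(l)}e_ie_j\,dx$. By Bessel's inequality in $j$ and (2.4), these pairs contribute at most
$$C\,4^{-l}\iint|D_lu^{(l)}|^2\sum_{\omega_i\le2^{l+1}}\frac{e_i^2}{\omega_i}\le CC_0\,\|D_lu^{(l)}\|_{L^2}^2 .$$

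**Step 3: Removal of the truncation.** Since $\|D_lu^{(l)}\|_{L^\infty}\le4^l$,
$$\begin{aligned}\|D_lu^{(l)}\|_{L^2}^2&=\langle D_lu^{(l)},D_lu\rangle-\langle D_lu^{(l)},D_l(u-u^{(l)})\rangle\\&\le\tfrac12\|D_lu^{(l)}\|^2_{L^2}+\tfrac12\|D_lu\|_{L^2}^2+4^l\|u-u^{(l)}\|_{L^1}.\end{aligned}$$
Plancherel's theorem gives $\sum_l\|D_lu\|_{L^2}^2\le C\|u\|_{L^2}^2$. Also,
$$\sum_l4^l\|u-u^{(l)}\|_{L^1}=\iint|u|\sum_{4^l<|u|}4^l\le\tfrac43\|u\|_{L^2}^2 .$$
Thus $\sum_l\|D_lu^{(l)}\|^2_{L^2}\le C\|u\|^2_{L^2}$, and the right-hand side of (3.8) is at most $C\mathcal M$. ∎

## 4. Sufficient and necessary conditions for the averaged estimate

We combine the preceding lemmas to prove (1.3), and then use periodic controls to show that the range (1.4) is exact.

### 4.1 Sufficient conditions

**Theorem 4.1 (Averaged gain estimate).** *Let $\lambda_1>1/4$, and let $p$ satisfy (1.4). There is a constant $C_p$, depending only on $p$, such that for all $T>0$ and all real $u\in L^\infty(Q_T)$,*
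$$\int_1^2\mathcal G(u_s,T/s)\,ds\le C_p\,\lambda_1^{n/2}\,\omega_1^{1-2p}\int_0^T\!\!\int_\Omega|u|^p\,dx\,dt .$$

**Proof.** We apply $\mathcal L$ to (2.5). By (3.1), $\mathcal L[\operatorname{tr}K_E]=0$. Lemmas 3.3 and 3.4 then give
$$\big|\mathcal L\big[\log|a(i\sqrt E)|\big]\big|\le C\mathcal M .$$

The functions $\Phi_\kappa(E):=\log\big|\frac{\sqrt E-\kappa}{\sqrt E+\kappa}\big|$ are bounded in $L^1(1,2)$, uniformly in $\kappa>0$. For $\kappa\le\frac12$,
$$\Phi_\kappa(E)=-2\kappa E^{-1/2}-\tfrac23\kappa^3E^{-3/2}+O(\kappa^5).$$
Hence $|\mathcal L[\Phi_\kappa]|\le C\min(\kappa^5,1)$. By Lemma 3.2 and $d\le3$,
$$\sum_l|\mathcal L[\Phi_{\kappa_l}]|\le C\int_0^1\kappa^4\,\#\{l:\kappa_l>\kappa\}\,d\kappa\le C\mathcal M .$$

For the integral in (2.5) we use $\partial_E^2\frac{E^2}{k^2+E}=\frac{2k^4}{(k^2+E)^3}$. Fubini's theorem applies, because $\log|a|$ is locally integrable and bounded at infinity. We obtain
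$$\frac2\pi\int_{\mathbb R}\Big(\int_1^2\frac{k^4\,\chi(E)}{(k^2+E)^3}\,dE\Big)\log|a(k)|\,dk\le C\mathcal M .$$
The integrand is nonnegative, and the inner integral is bounded below by a positive absolute constant for $k\in[\frac12,1]$. By Lemma 2.3,
$$\int_1^2\mathcal G^N(u_s,T/s)\,ds=\int_{1/2}^1\log|a(k)|\,\frac{dk}{k^2}\le C\mathcal M .$$
Lemma 2.1 and Fatou's lemma allow us to let $N\to\infty$. ∎

**Remark 4.2.** Let $n\le3$. Suppose that, for each $s$ in a subset of $[1,2]$ of measure $\delta$, the control $u_s$ improves on the free decay at time $T/s$ by a factor $e^{-r}$ on some $m$-dimensional space of initial data. Then $\sigma_m(U_{u_s}(T/s))\ge e^r$ by Lemma 2.1. Theorem 4.1 with $p=2$ gives
$$J(u)\ge c\,\gamma\,\delta\,m\,\log\cosh r ,$$
where $c>0$ depends only on $n$ and $\lambda_1$. A longer horizon does not lower this price.

### 4.2 Periodic controls

Let $u\in L^\infty(Q)$ be $P$-periodic in time. By Lemma 2.1, the spectrum of $U_u(P)$ outside the closed unit disc consists of isolated eigenvalues $z$ of finite multiplicity. Counting algebraic multiplicities, define
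$$h(u):=\frac1P\sum_{|z|>1}\log|z|,\qquad\mathcal N(u):=\#\{z:|z|\ge e^{P/2}\}.$$
The corresponding Floquet multipliers of (1.2) are $e^{-P/2}z$. So $\mathcal N(u)$ is the number of nondecaying Floquet modes, and $\mathcal N(u)\le2h(u)$.

**Lemma 4.3.** *If (1.3) holds with some $p$ and $C$, then every bounded $P$-periodic control satisfies*
$$\int_1^2h(u_s)\,ds\le\frac{2C}P\,\|u\|^p_{L^p(Q_P)}.$$

**Proof.** Let $U=U_{u_s}(P/s)$ and $\varepsilon>0$. Let $F$ be the sum of the generalized eigenspaces of $U$ for $|z|>1+\varepsilon$, and let $m=\dim F$. For every integer $l\ge1$,
$$l\sum_{|z|>1+\varepsilon}\log|z|=\log\big|\det(U^l|_F)\big|\le\sum_{j\le m}\log\sigma_j(U^l)\le m\log2+\mathcal G(u_s,lP/s).$$
Let $l\to\infty$ and then $\varepsilon\to0$. This gives $h(u_s)\le\frac sP\liminf_l\,l^{-1}\mathcal G(u_s,lP/s)$. Now integrate in $s$, and use Fatou's lemma and (1.3). ∎

Lower bounds come from the first instability region of the Mathieu equation.

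**Lemma 4.4.** *Let $n\ge1$. There are $q_0,\nu_0,c>0$ such that, for $0<q\le q_0$ and $\nu\ge\nu_0$, the control $u(t)=q\nu^2\cos(2\nu t)$ satisfies*
$$\int_1^2h(u_s)\,ds\ge c\,q^2\nu^{n+1}.$$
*If in addition $q\nu\ge4$, then $\int_1^2\mathcal N(u_s)\,ds\ge c\,q\nu^n$.*

**Proof.** The modes decouple. In the time variable $\theta=s\nu t$, the $j$-th mode of $w$ solves
$$v''+\big((1+q\eta)^2-q\cos2\theta\big)v=0,\qquad1+q\eta=\frac{\omega_j}{s\nu}.$$
Suppose $|\eta|\le\frac18$. The variable $\zeta=e^{i\theta}(v+iv')$ satisfies
$$\zeta'=\tfrac{iq}2(\cos2\theta-2\eta)(\zeta+e^{2i\theta}\bar\zeta)+O(q^2|\zeta|).$$
Over one period $\pi$, it therefore changes by the real-linear map
$$\zeta\mapsto\zeta+\pi q\,i\big(\tfrac14\bar\zeta-\eta\zeta\big)+O(q^2|\zeta|).$$
The map $\zeta\mapsto i(\frac14\bar\zeta-\eta\zeta)$ has eigenvalues $\pm(\frac1{16}-\eta^2)^{1/2}$, of modulus at least $\sqrt3/8$. Hence, for $q\le q_0\le1$ with $q_0$ small, there is a multiplier of modulus at least $e^{\pi q/8}$. In the time $t$, this is a growth rate of at least $q\nu/8$.

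If $\frac54\nu\le\omega_j\le\frac74\nu$, the condition $|\eta|\le\frac18$ holds for $s$ in a subinterval of $[1,2]$ of length at least $q/4$. By Weyl's law, there are at least $c\nu^n$ such indices for large $\nu$. Summing over them proves both claims. ∎

### 4.3 Necessary conditions

**Theorem 4.5 (Sharpness of the range).** *Let $n\ge1$, $\lambda_1>1/4$ and $1\le p<\infty$. If (1.3) holds for all $T>0$ and all real $u\in L^\infty(Q_T)$, then $p$ satisfies (1.4). In particular, (1.3) fails for every such $p$ when $n\ge4$.*

**Proof.** Lemmas 4.3 and 4.4 give $q^2\nu^{n+1}\le C(q\nu^2)^p$ for all $q\le q_0$ and $\nu\ge\nu_0$. Letting $q\to0$ yields $p\le2$. Letting $\nu\to\infty$ yields $2p\ge n+1$.

It remains to exclude $n=p=1$. Take $T=\varepsilon$ and $u=\varepsilon^{-1}v(x)$, with $v$ bounded and $\|v\|_{L^1(\Omega)}=1$. Put $S:=\Lambda^{-1/2}v\Lambda^{-1/2}$. As $\varepsilon\to0$, dominated convergence in the Dyson series shows that $U_{u_s}(\varepsilon/s)$ converges strongly to
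$$\begin{pmatrix}I&0\\sS&I\end{pmatrix}.$$
Hence $\liminf_{\varepsilon\to0}\mathcal G(u_s,\varepsilon/s)\ge\log(\|S\|/2)$ for $s\in[1,2]$. By Fatou's lemma, (1.3) would bound $\|S\|$ independently of $v$.

By duality, we would then have $\|\phi\|_\infty\le C\|\Lambda^{1/2}\phi\|$ for all finite combinations $\phi$ of eigenfunctions. This is false, because $\sum_je_j(x)^2/\omega_j=\infty$ at the midpoint of the interval $\Omega$. ∎

**Remark 4.6.** For $n\ge4$, a fixed bound on $\|u\|_\infty$ does not restore (1.3). Indeed, if the amplitude $M=q\nu^2$ is fixed, the lower bound in Lemma 4.4 equals $cM^2\nu^{n-3}$, which is unbounded in $\nu$.

## 5. Consequences on the infinite horizon

We now apply Theorem 4.1 with $p=2$, first to controls of finite cost and then to periodic ones.

### 5.1 Decay under controls of finite cost

Part 1 of the next theorem covers every admissible control of [7]. Part 2 covers, in particular, every control with $|u|\le C(1+t)^{-\beta}$ for some $\beta>\frac12$.

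**Theorem 5.1.** *Let $n\le3$, $\lambda_1>1/4$ and $u\in L^2(Q)\cap L^\infty(Q)$. For almost every $s>0$, the solutions of (1.2) with control $u_s$ and $f=0$ have the following properties.*

1. *There are a constant $C_s$ and an unbounded set of times $t$ at which all solutions satisfy*
$$C_s^{-1}e^{-t/2}\|y(0)\|_*\le\|y(t)\|_*\le C_s\,e^{-t/2}\|y(0)\|_*.\tag{5.1}$$
*In particular, no nonzero solution has energy $o(e^{-t})$.*
2. *If $\int_0^\infty\log^2(2+t)\,\|u(t)\|^2dt<\infty$, then (5.1) holds for all $t\ge0$.*

**Proof.** Since $(u_{s_0})_s=u_{s_0s}$ and the hypotheses are invariant under a change of tempo, it suffices to treat $s\in[1,2]$.

**Part 1.** By Theorem 4.1 and Fatou's lemma, $\liminf_{l\to\infty}\mathcal G(u_s,l/s)<\infty$ for almost every $s$. By Lemma 2.1, the propagator and its inverse have norm $\sigma_1\le2e^{\mathcal G}$. This gives (5.1). The last assertion follows because the energy dominates $\|y\|_*^2$.

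**Part 2.** We use the dyadic argument of the Rademacher–Menshov theorem. For $I=[t_1,t_2]$, consider the propagator of (2.2) with control $u_s$ from $t_1/s$ to $t_2/s$. Let $\mathcal G_I(s)$ be its total gain and $r_I(s)$ the logarithm of its norm. Then $r_I$ is subadditive under concatenation of intervals, and
$$r_I\le C\big(\mathcal G_I+\mathcal G_I^{1/2}\big),\qquad r_I\le\frac{2\|u\|_\infty}{\omega_1}|I|,\qquad\int_1^2\mathcal G_I\,ds\le C\|u\|^2_{L^2(I\times\Omega)}.$$

For $m\ge0$, let $I_m=[2^m,2^{m+1}]$ and $\varepsilon_m=\|u\|_{L^2(I_m\times\Omega)}$. The hypothesis gives $\sum(m+1)^2\varepsilon_m^2<\infty$, and hence $\sum\varepsilon_m<\infty$. Therefore
$$\int_1^2\sum_mr_{I_m}\,ds\le C\sum_m(\varepsilon_m^2+\varepsilon_m)<\infty .$$
Next, let $Z_m:=(m+1)\sum_I\mathcal G_I$, where $I$ runs over the dyadic subintervals of $I_m$ of length at least $1$. These form $m+1$ generations, so $\int_1^2Z_m\,ds\le C(m+1)^2\varepsilon_m^2$. Thus $\sum_mr_{I_m}$ and $\sup_mZ_m$ are finite for almost every $s$.

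For $t\in I_m$, the interval $[2^m,t]$ is the union of at most $m+1$ such subintervals and one interval of length at most $1$. By the Cauchy–Schwarz inequality,
$$r_{[0,t]}\le\frac{4\|u\|_\infty}{\omega_1}+\sum_lr_{I_l}+C\big(Z_m+Z_m^{1/2}\big).$$
For almost every $s$ this is bounded in $t$, which proves (5.1) for all times. ∎

Example (1.1) satisfies the hypotheses of both parts, so exceptional tempos do occur.

### 5.2 The number of nondecaying modes

In three dimensions, the upper and lower bounds of Section 4 match.

**Theorem 5.2.** *Let $n\le3$ and $\lambda_1>1/4$. With an absolute constant $C$, every bounded $P$-periodic control satisfies*
$$\int_1^2\mathcal N(u_s)\,ds\le C\,\frac{\lambda_1^{n/2}}{\omega_1^3}\cdot\frac1P\int_0^P\!\!\int_\Omega u^2\,dx\,dt .$$
*If $n=3$, there are constants $c_1,c_2>0$, depending on $\Omega$, such that for all large $M$,*
$$c_1M^2\le\sup\Big\{\int_1^2\mathcal N(u_s)\,ds:\ u\text{ periodic},\ |u|\le M\Big\}\le c_2M^2 .$$

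**Proof.** The upper bounds follow from $\mathcal N\le2h$, Lemma 4.3 and Theorem 4.1 with $p=2$. For the lower bound, take $\nu=M/4$ and $q=16/M$ in Lemma 4.4. Then $q\nu=4$, $q\nu^2=M$ and $q\nu^3=M^2/4$. ∎

## 6. Conclusion

For the underdamped bilinear wave equation, the quadratic control cost bounds the tempo-averaged total gain, uniformly in the horizon, exactly in dimensions $n\le3$. In these dimensions, a bounded control of finite cost can make a solution decay faster than the free ones only for a null set of tempos. In dimension three, the same estimate gives the sharp order $M^2$ for the mean number of nondecaying Floquet modes.

Several questions are not settled here. We do not know whether the bound $\mathcal N(u)=O(M^2)$ holds for $n=3$ at each fixed tempo. We also do not know whether the logarithmic weight in Theorem 5.1 can be removed, or whether the upper bound in (5.1) holds in the energy norm. Domains with $\lambda_1\le1/4$ have free modes that decay more slowly than $e^{-t/2}$, and they would require a different notion of gain.
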